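\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Correlation in Differentially Private\\ Estimation with Heavy-Tailed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamath, Liu, and Zhang found the optimal rates for differentially private (DP) mean estimation when each coordinate has a bounded $k$-th moment. Their hard distributions have perfectly correlated coordinates, and we ask how much of the cost of privacy is due to this correlation. We determine the minimax rate at every level of correlation, up to logarithmic factors, under both pure and concentrated DP. Our algorithms run in polynomial time. For uncorrelated coordinates the rate is $\sqrt{d/n}+(d/\eps n)^{1-1/k}$ under pure, concentrated, and approximate DP alike. For $k>2$, earlier algorithms with this rate need a bounded $k$-th moment in every direction. If the covariance is known, a moment bound on the norm alone gives the same rate. We deduce nearly tight bounds for strongly convex stochastic optimization.
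\end{abstract}

\section{Introduction}

In heavy-tailed mean estimation we observe $n$ i.i.d.\ samples in $\R^d$ and want to approximate their expectation in Euclidean norm, assuming only a bound on moments of some order $k\ge2$. Under differential privacy~\cite{DMNS06}, the answer depends on which moments are bounded. Throughout, write
\[
p=\frac{d}{\eps n}.
\]
If the $k$-th moment is bounded in every direction, privacy adds $p^{1-1/k}$ to the sampling error $\sqrt{d/n}$, under all the usual variants of DP~\cite{KSU20,Nar23,AKM24}. Kamath, Liu, and Zhang~\cite{KLZ22}, following~\cite{WXDX20}, bound only the moments of the coordinates. They show that the cost then rises to $\sqrt d\,p^{1-1/k}$ under pure DP and to $d^{1/(2k)}p^{1-1/k}$ under concentrated DP (CDP).

Their lower bounds use distributions in which any one coordinate determines all the others. Without privacy such dependence is harmless, since the mean squared error of the sample mean depends only on the marginals. This suggests a question: \emph{how does the cost of privacy depend on the correlation between the coordinates?}

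One would expect zero correlation to be of limited use. It bounds the variance in every direction, but gives no dimension-free bound on higher directional moments. The best pure DP guarantee available for uncorrelated coordinates is accordingly $\min\{\sqrt p,\sqrt d\,p^{1-1/k}\}$. The first term uses only the covariance~\cite{KSU20,HKM22}, and the second uses only the marginals~\cite{KLZ22}.

\subsection{Results}

We show that zero correlation is worth as much as a $k$-th moment bound in all directions.

\begin{theorem}[Informal, see Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}]\label{thm:intro1}
Suppose the coordinates are uncorrelated and have bounded $k$-th moments. A polynomial-time $\eps$-DP algorithm estimates the mean with error
\[
\tO\left(\sqrt{\frac dn}+\Big(\frac{d}{\eps n}\Big)^{1-1/k}\right).
\]
This is optimal up to logarithmic factors, even under approximate DP. The same upper bound holds if the covariance is an arbitrary known matrix and we assume only $\E\|X-\mu\|^k\le d^{k/2}$.
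\end{theorem}

For example, when $k=4$, the number of samples that pure DP costs for error $\alpha$ drops from $\min\{d/(\eps\alpha^2),\,d^{5/3}/(\eps\alpha^{4/3})\}$ to $d/(\eps\alpha^{4/3})$. The last sentence of the theorem concerns the norm-moment model of Barber and Duchi~\cite{BD14}, where the pure DP cost is $\sqrt d\,p^{1-1/k}$. Knowing the covariance saves the entire factor $\sqrt d$.

Optimal pure DP estimators are often obtained from estimators that tolerate a fraction of about $p$ corrupted samples~\cite{HKMN23,AUZ23}. That route cannot prove Theorem~\ref{thm:intro1} for $k>2$. When $p\ge1/d$, every such robust estimator has error $\Omega(\sqrt p)$ on our class (Remark~\ref{rem:robust}).

More generally, we measure correlation by a number $\lambda\in[0,d]$ such that the covariance satisfies $\Sigma-\diag\Sigma\preceq\lambda I$.

\begin{theorem}[Informal, see Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}]\label{thm:intro2}
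Up to logarithmic factors, the minimax errors under $\eps$-DP and $\frac{\eps^2}2$-CDP are
\begin{align}
\mathcal R_{\rm pure}&=\min\Big\{1,\ \sqrt{d/n}+p^{1-1/k}+\min\big\{\sqrt{\lambda p},\ \sqrt d\,p^{1-1/k}\big\}\Big\},\label{eq:pure}\\
\mathcal R_{\rm cdp}&=\min\Big\{1,\ \sqrt{d/n}+p^{1-1/k}+\min\big\{(\lambda p^k)^{1/(k+2)},\ d^{1/(2k)}p^{1-1/k}\big\}\Big\}.\label{eq:cdp}
\end{align}
Both are attained in polynomial time.
\end{theorem}

At $\lambda=d$ the correlation constraint is vacuous and we recover~\cite{KLZ22}. At $\lambda=1$ every distribution in the class has $\Sigma\preceq2I$, yet for $k>2$ both rates can be polynomially worse than at $\lambda=0$. So an upper bound on the covariance cannot replace the hypothesis of Theorem~\ref{thm:intro1}.

The theorem also locates the separation between pure DP and CDP observed in~\cite{KLZ22}. Put $h=\lambda/p^{1-2/k}$. The two privacy costs agree when $h\le1$, and their ratio is at least of order $\min\{h,d\}^{1/4}$ when $h\ge1$.

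Combined with the gradient descent framework of~\cite{KLZ22}, our estimators show that $\mathcal R_{\rm pure}^2$ and $\mathcal R_{\rm cdp}^2$ are the optimal excess risks for well-conditioned stochastic convex optimization (SCO); see Corollary~\ref{cor:sco}. Later work on heavy-tailed private SCO~\cite{ALT24,Low26a,Low26b} obtains optimal rates under norm moments, for more general losses than ours. Those rates do not improve when correlation is small. Our algorithms take $\lambda$ as input, and we have not optimized logarithmic factors.

\subsection{Techniques}

Suppose the covariance is known. Subtract from it the second moment of the points of moderate norm, and call the difference $D$. Outliers have to fit inside $D$, so the shift they cause lies in an ellipsoid shaped by $D$. This ellipsoid may have a few long axes, which is why robust estimation is hard. But $D$ has small trace, so the Gaussian $\cN(0,\sigma^2D)$ has small norm while giving substantial mass to a neighborhood of every possible shift. It would be an ideal prior for the exponential mechanism, except that it depends on the data.

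We never estimate $D$. Instead we build a pure DP distribution that keeps this small-ball property, by taking an envelope of Gaussian densities over all ways of deleting points. The dual form of Talagrand's transportation inequality shows that the envelope at most doubles the total mass. With this prior, $O(\log n)$ rounds of the exponential mechanism locate the mean. For uncorrelated coordinates only the diagonal of the covariance is unknown, and the Laplace mechanism estimates it well enough.

Several ingredients come from earlier work. Envelopes of densities are used to extend private mechanisms in~\cite{BCSZ18}. Our score is an inverse sensitivity score~\cite{AD20}, made convex in the spirit of~\cite{HKM22,HKMN23}. Gaussians with data-dependent covariance are used under approximate DP in~\cite{BBDS12,BGS21}, and~\cite{QGEM26} imitates a shifted spherical Gaussian under pure DP for sub-Gaussian data. Our CDP analysis follows that of exponentially weighted aggregation~\cite{LB06}. The lower bounds apply packing~\cite{BD14,KLZ22} and the score attack~\cite{CWZ23} to rare-outlier mixtures like those of~\cite{Nar23}, adjusted to control correlation.

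\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms and $B$ for the Euclidean unit ball. We assume $\eps\le1$, $n\ge2$ and $p\le1$, and set $L=10\log(2n)$. The constants $c,C$ and all asymptotic notation may depend on $k$, and $\tO$ also hides powers of $L$. ``With high probability'' means with probability $1-O(n^{-2})$.

\subsection{Privacy Preliminaries}

\begin{definition}[\cite{DMNS06,BS16}]
An algorithm $M$ is $(\eps,\delta)$-DP if $\Pr[M(X)\in E]\le e^\eps\Pr[M(X')\in E]+\delta$ for all events $E$ and all datasets $X,X'$ differing in one record. The case $\delta=0$ is $\eps$-DP, or pure DP. The algorithm is $\rho$-CDP if for all such $X,X'$ and all $r>1$, the R\'enyi divergence of order $r$ between $M(X)$ and $M(X')$ is at most $\rho r$.
\end{definition}

We use the following standard facts~\cite{DMNS06,MT07,BS16}. An $\eps$-DP algorithm is $\frac{\eps^2}{2}$-CDP, and both $\eps$ and $\rho$ add under adaptive composition. Laplace noise of scale $\Delta_1/\eps$ makes a statistic of $\ell_1$-sensitivity $\Delta_1$ satisfy $\eps$-DP. Noise $\cN(0,s^2I)$ makes a statistic of $\ell_2$-sensitivity $\Delta_2$ satisfy $\Delta_2^2/(2s^2)$-CDP. If replacing a record changes a function $U$ by at most $u$ at every point, then sampling from the density proportional to $e^{-U}$ is $2u$-DP.

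\subsection{Problem Setup}

\begin{definition}
The class $\cP_k(\lambda)$ consists of the distributions on $\R^d$ whose mean $\mu$ and covariance $\Sigma$ satisfy
\[
\|\mu\|\le1,\qquad \max_{j}\E|X_j-\mu_j|^k\le1,\qquad \Sigma-\diag\Sigma\preceq\lambda I.
\]
For a given matrix $\Sigma$, the class $\cK_k(\Sigma)$ consists of the distributions with covariance $\Sigma$, $\|\mu\|\le1$, and $\E\|X-\mu\|^k\le d^{k/2}$.
\end{definition}

A constant bound on $\|\mu\|$ is also assumed in~\cite{KLZ22}. The \emph{error} of an estimator on a class is the supremum of $(\E\|\hat\mu-\mu\|^2)^{1/2}$ over the class.

\section{A Private Gaussian Prior}\label{sec:prior}

Fix public parameters $\Lambda\succ0$, $\sigma>0$ and $\eps_0\in(0,1]$. Given $y_1,\dots,y_n\in B$ and deletion weights $a\in[0,1]^n$, let
\[
D(a)=\Lambda-\sum_i(1-a_i)y_iy_i^\top,\qquad D=D(0).
\]
For symmetric $A$ let $q(z,A)=\sup_u\{2\ip uz-u^\top Au\}\in[0,\infty]$. This function is jointly convex, lower semicontinuous, and nonincreasing in $A$. It equals $z^\top A^{-1}z$ when $A\succ0$. Define
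\begin{equation}\label{eq:F}
F(z)=\min_{a\in[0,1]^n}\Big\{\eps_0\|a\|_1+\frac{q(z,D(a))}{2\sigma^2}\Big\},
\end{equation}
and let $\pi$ be the probability distribution with density proportional to $e^{-F}$.

\begin{lemma}\label{lem:F}
$F$ is convex, and $0\le F(z)-z^\top\Lambda^{-1}z/(2\sigma^2)\le\eps_0n$. Replacing one $y_i$ changes $F$ by at most $\eps_0$.
\end{lemma}

\begin{proof}
Partial minimization preserves convexity. The two bounds follow from $D(a)\preceq\Lambda=D(\mathbf 1)$. If $y_i$ is replaced, raise $a_i$ to $1$. This costs at most $\eps_0$, and the resulting matrix dominates the old $D(a)$.
\end{proof}

The next lemma is our main tool. It has no factor exponential in the dimension, and its radius depends only on $\tr D$. The proof is in Appendix~\ref{app:prior}.

\begin{lemma}\label{lem:ball}
If $D\succeq\frac{2\log(2n)}{\eps_0}I$ and $R\ge\sigma\sqrt{2\tr D}$, then $\pi(b+RB)\ge\frac14e^{-F(b)}$ for every $b\in\R^d$.
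\end{lemma}

\section{Private Sums of Saturated Datasets}\label{sec:sums}

In this section the dataset $x_1,\dots,x_n$ is deterministic. Let $J=1+\lceil\log_2\sqrt d\rceil$, so that $2\sqrt d\le2^J\le4\sqrt d$. Replace every point of norm greater than $2^J$ by $0$. Split the indices into \emph{shells}
\[
I_0=\{i:\|x_i\|\le1\},\qquad I_\ell=\{i:2^{\ell-1}<\|x_i\|\le2^\ell\}\quad(1\le\ell\le J).
\]
Put $M_\ell=\sum_{i\in I_\ell}x_ix_i^\top$, $S_\ell=\sum_{i\in I_\ell}x_i$ and $S=\sum_\ell S_\ell$.

\begin{definition}\label{def:sat}
The dataset is \emph{$(\Lambda,\gamma,\kappa)$-saturated} if $D=\Lambda-M_0$ satisfies $D\succeq\gamma I$ and $\tr D\le32\gamma d$, and for every $\ell\ge1$,
\[
M_\ell\preceq D+4^\ell\gamma I,\qquad |I_\ell|\le4^{-\ell}\kappa.
\]
\end{definition}

\begin{theorem}\label{thm:sum}
Let $\Lambda\succeq I$, $\kappa\ge1$ and $\gamma\ge CL^3/\eps$ be public. On all datasets, Algorithm~\ref{alg:pure} is $\eps$-DP and Algorithm~\ref{alg:cdp} is $\frac{\eps^2}2$-CDP. On a $(\Lambda,\gamma,\kappa)$-saturated dataset, with high probability, their outputs satisfy respectively
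\[
\|\hat S-S\|^2=\tO\big(\gamma d/\eps+\gamma\kappa\big)\qquad\text{and}\qquad\|\hat S-S\|^2=\tO\big(d/\eps^2+\gamma\kappa\big).
\]
\end{theorem}

In particular, suppose the points lie in $B$ and $M_0$ agrees with a public matrix. Then pure DP achieves the error $\tO(\sqrt d/\eps)$ of the Gaussian mechanism, in place of the usual $d/\eps$.

Both algorithms use the function $F$ of~\eqref{eq:F}, with $y_i=x_i$ for $i\in I_0$ and $y_i=0$ otherwise. We set
\[
T=\lceil\log_2n\rceil,\qquad\eps_0=\frac{\eps}{2T(4J+9)},\qquad R=8\sigma\sqrt{\gamma d}.
\]
With these choices Lemma~\ref{lem:ball} applies to every saturated dataset. We prove Theorem~\ref{thm:sum} in Appendices~\ref{app:pure} and~\ref{app:cdp}.

\subsection{Pure DP}

An \emph{edit} consists of weights $a\in[0,1]^n$ and, for each $0\le\ell\le J$, a mass $t_\ell\ge0$ and a vector $b_\ell$, with $b_\ell=0$ if $t_\ell=0$. It deletes a fraction $a_i$ of $x_i$, and inserts mass $t_\ell$ with sum $b_\ell$ under the label $\ell$. Its \emph{cost} is $\|a\|_1+\sum_\ell t_\ell$. With $0/0=0$, the edited statistics are
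\[
M'_\ell=\sum_{i\in I_\ell}(1-a_i)x_ix_i^\top+\frac{b_\ell b_\ell^\top}{t_\ell},\quad
n'_\ell=\sum_{i\in I_\ell}(1-a_i)+t_\ell,\quad
S'=\sum_i(1-a_i)x_i+\sum_\ell b_\ell.
\]
The edit is \emph{admissible} if $M_0'\preceq\Lambda$ and, for all $\ell\ge1$,
\[
M'_0+M'_\ell\preceq\Lambda+4^\ell\gamma I,\qquad n'_\ell\le4^{-\ell}\kappa.
\]
Deleting everything is always admissible. On a saturated dataset, so is the empty edit. Let $\beta=2(J+2)\eps_0$, and define the score with tolerance $r$ by
\[
H_r(z)=\min_{\text{admissible edits}}\big\{\beta\cdot\text{cost}+n\,(\|z-S'\|-r)_+\big\}.
\]

\begin{algo}[Pure DP sum]\label{alg:pure}
Set $\sigma^2=1/\eps_0$, $z_0=0$, and $r_j=(j+1)(R+2J\sqrt{\gamma\kappa}+3L)$. For $j=0,\dots,T-1$, draw $v$ with density proportional to
\[
\exp\big(-F(v)-H_{r_j+R}(z_j+v)\big)
\]
and set $z_{j+1}=z_j+v$. Output $\hat S=z_T$.
\end{algo}

\subsection{Concentrated DP}

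Under CDP we can release every shell sum with Gaussian noise. The noise is too large for the outer shells, and we use the prior to remove most of it.

\begin{algo}[CDP sum]\label{alg:cdp}
Set $\sigma^2=\kappa/d$ and $s_\ell=2^{\ell+2}/\eps$. Release $\tilde S_\ell=S_\ell+\cN(0,s_\ell^2I)$ for $0\le\ell\le J$. For each $\ell\ge1$, draw $v_\ell$ with density proportional to
\[
\exp\big(-F(v)-\|v-\tilde S_\ell\|^2/(4s_\ell^2)\big).
\]
Output $\hat S=\tilde S_0+\sum_{\ell\ge1}v_\ell$.
\end{algo}

\section{Algorithms for Mean Estimation and SCO}

\subsection{Mean Estimation}

It remains to find, privately, a matrix $\Lambda$ that a rescaled sample saturates.

\begin{algo}[One round of mean estimation]\label{alg:mean}
The inputs are samples $X^1,\dots,X^n$, a center $\mu_0\in B$, a truncation level $\tau\ge p^{-1/k}$, and a number $\lambda'\ge0$.
\begin{enumerate}
\item Put $\Delta=\tau\sqrt d$ and $x_i=(X^i-\mu_0)/\Delta$. Put $\nu=n/\Delta^2$, $\zeta=\min\{1,\nu^{-1/2}\}$, and
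\[
\gamma=C\big(L^3/\eps+L\sqrt\nu+\nu\lambda'+\nu\tau^{2-k}\big),\qquad\kappa=C(n\tau^{-k}+dL).
\]
\item For $\cP_k(\lambda)$, form a diagonal matrix $N$ by adding Laplace noise of scale $4/\eps$ to each diagonal entry of $M_0$ and replacing negative values by $0$. For $\cK_k(\Sigma)$, let $N=\nu\Sigma$.
\item Run Algorithm~\ref{alg:pure} or~\ref{alg:cdp} with privacy parameter $\eps/2$ and $\Lambda=(1+\zeta)(N+5\gamma I)+2\gamma I$. Output the projection of $\mu_0+\Delta\hat S/n$ onto $B$.
\end{enumerate}
\end{algo}

The diagonal of $M_0$ has $\ell_1$-sensitivity at most $2$. By composition, Algorithm~\ref{alg:mean} is $\eps$-DP or $\frac{\eps^2}2$-CDP, according to the subroutine used. Two rounds on disjoint halves of the sample give the following theorem, proved in Appendix~\ref{app:mean}.

\begin{theorem}\label{thm:mean}
For every $\tau\ge p^{-1/k}$, there are an $\eps$-DP estimator and an $\frac{\eps^2}2$-CDP estimator whose errors on $\cP_k(\lambda)$ are respectively
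\[
\tO\Big(\sqrt{d/n}+\tau p+\sqrt{\lambda p}\Big)\qquad\text{and}\qquad\tO\Big(\sqrt{d/n}+\tau p+\sqrt{\lambda(\tau^{-k}+d/n)}\Big).
\]
The same bounds, with $\lambda=0$, are attainable on $\cK_k(\Sigma)$.
\end{theorem}

\begin{corollary}\label{cor:upper}
On $\cP_k(\lambda)$, error $\tO(\mathcal R_{\rm pure})$ is attainable under $\eps$-DP, and error $\tO(\mathcal R_{\rm cdp})$ under $\frac{\eps^2}2$-CDP. On $\cK_k(\Sigma)$, error $\tO(\sqrt{d/n}+p^{1-1/k})$ is attainable under $\eps$-DP. All these estimators run in polynomial time.
\end{corollary}

\begin{proof}
The output $0$ has error at most $1$. Next consider the simple estimator that zeroes the samples of norm above $\tau\sqrt d$, averages, and adds noise. Its sampling error is $O(\sqrt{d/n})$. Since $\E\|X\|^k\le(2\sqrt d)^k$ and $\|\E XX^\top\|\le2+\lambda$, H\"older's inequality bounds its bias by
\[
O\Big(\min\Big\{\sqrt d\,\tau^{1-k},\ \sqrt{(1+\lambda)\tau^{-k}}\Big\}\Big).
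\]
Laplace noise contributes $O(\sqrt d\,\tau p)$, and Gaussian noise contributes $O(\tau p)$.

Under pure DP take $\tau=p^{-1/k}$, and use the better of this estimator and Theorem~\ref{thm:mean}. The same $\tau$ in Theorem~\ref{thm:mean} handles $\cK_k(\Sigma)$.

Under CDP, the simple estimator with $\tau^k=\sqrt d/p$ gives the term $d^{1/(2k)}p^{1-1/k}$. For the other term take $\tau=\max\{p^{-1/k},(\lambda/p^2)^{1/(k+2)}\}$, so that $\lambda\tau^{-k}\le\tau^2p^2$. Use the simple estimator if $\lambda\ge1$, and Theorem~\ref{thm:mean} if $\lambda<1$. The running time is treated in Appendix~\ref{app:time}.
\end{proof}

\subsection{Strongly Convex Optimization}

Let $\mathcal W$ be closed and convex with diameter at most $2$, and let $\mathcal L(w)=\E f(w,x)$ with $\nabla\mathcal L(w)=\E\nabla f(w,x)$. Suppose that $\mathcal L$ is $\frac12$-strongly convex and $O(1)$-smooth. As in~\cite{KLZ22}, suppose that its gradient vanishes at the minimizer $w^*\in\mathcal W$.

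\begin{corollary}\label{cor:sco}
Among such problems in which the law of $\nabla f(w,x)$ lies in $\cP_k(\lambda)$ for every $w\in\mathcal W$, the minimax expected excess risk is $\widetilde\Theta(\mathcal R_{\rm pure}^2)$ under $\eps$-DP and $\widetilde\Theta(\mathcal R_{\rm cdp}^2)$ under $\frac{\eps^2}2$-CDP.
\end{corollary}

\begin{proof}
Let $\mathcal R$ be the relevant rate. Run $O(\log n)$ steps of projected gradient descent with a small constant step size, estimating each gradient from a fresh batch by Corollary~\ref{cor:upper}. Each record is used once, so the procedure is private. The exact gradient step is a contraction fixing $w^*$. Hence $e_t=(\E\|w_t-w^*\|^2)^{1/2}$ satisfies $e_{t+1}\le(1-c)e_t+\tO(\mathcal R)$, and smoothness bounds the final excess risk by $\tO(\mathcal R^2)$.

Conversely, take $\mathcal W=B$ and $f(w,x)=\frac14\|w-x\|^2$, with the law of $x$ in $\cP_k(\lambda)$. The excess risk is $\frac14\|w-\mu\|^2$, so Theorem~\ref{thm:lower} below applies.
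\end{proof}

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
On $\cP_k(\lambda)$, every $\eps$-DP estimator has error $\Omega(\mathcal R_{\rm pure})$. Every estimator that is $\frac{\eps^2}2$-CDP or $(\eps,\eps/\sqrt d)$-DP has error $\Omega(\mathcal R_{\rm cdp})$.
\end{theorem}

We use the following version of the score attack, proved in Appendix~\ref{app:score}.

\begin{lemma}\label{lem:score}
For $\theta\in[-t/\sqrt d,t/\sqrt d]^d$, let $Q_\theta$ be a smooth family of nondegenerate Gaussians with mean $\theta$ and Fisher information at most $3I$. Let $X=\tau W$ with $W\sim Q_\theta$ with probability $\eta$, and $X=0$ otherwise. If $\eta\le p/(30t)$, then every $\frac{\eps^2}2$-CDP or $(\eps,\eps/\sqrt d)$-DP estimator has error at least $\eta\tau t/7$ on this family.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The term $\sqrt{d/n}$ is the classical bound for $\cN(\mu,cI)$ with $\mu\in B$. We treat the other terms in turn.

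\emph{The term $p^{1-1/k}$.} In Lemma~\ref{lem:score} take $t=\frac12$, $\eta=p/15$, $\tau=c\eta^{-1/k}$, and
\[
Q_\theta=\cN(\theta,\Gamma_\theta),\qquad\Gamma_\theta=I-(1-\eta)\theta\theta^\top.
\]
Then $X$ has covariance exactly $\eta\tau^2I$, and its law lies in $\cP_k(0)$ for small $c$. Along a unit vector $v$, the derivative $\dot\Gamma_\theta$ has Frobenius norm at most $1$, and $\Gamma_\theta^{-1}\preceq\frac43I$. So the Fisher information in that direction is
\[
v^\top\Gamma_\theta^{-1}v+\tfrac12\tr\big((\Gamma_\theta^{-1}\dot\Gamma_\theta)^2\big)\le\tfrac43+\tfrac89<3.
\]
The lemma gives $\Omega(p^{1-1/k})$ under all three notions of privacy.

\emph{The last term of~\eqref{eq:cdp}.} With $h=\lambda/p^{1-2/k}$, this term equals $p^{1-1/k}t^{1/k}$ for $t=\min\{h^{k/(k+2)},\sqrt d\}$. By the previous case we may assume $t\ge1$. Take $Q_\theta=\cN(\theta,I)$, $\eta=p/(30t)$, and $\tau=\min\{c\eta^{-1/k},1/(\eta t)\}$. The mean and moment conditions hold, and
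\[
\Sigma-\diag\Sigma\preceq\eta\tau^2t^2I\preceq p^{1-2/k}t^{1+2/k}I\preceq\lambda I.
\]
The lemma gives $\Omega(\min\{1,p^{1-1/k}t^{1/k}\})$.

\emph{The last term of~\eqref{eq:pure}.} We may assume $d\ge9$, since otherwise this term is $O(p^{1-1/k})$. By the Gilbert--Varshamov bound, there are at least $e^{d/8}$ vectors $v\in\{\pm1\}^d$ at pairwise Euclidean distance at least $\sqrt d$. Let $X=\tau v$ with probability $\eta=p/100$, and $X=0$ otherwise, where
\[
\tau=\min\Big\{\tfrac12\eta^{-1/k},\ \sqrt{\lambda/(\eta d)},\ 1/(\eta\sqrt d)\Big\}.
\]
These laws lie in $\cP_k(\lambda)$. Suppose the error is less than $\eta\tau\sqrt d/4$. Then for each $v$, with probability at least $\frac12$, the sample has at most $4\eta n$ nonzero points and the output is at distance less than $\eta\tau\sqrt d/2$ from $\eta\tau v$. By group privacy, the output on the all-zero dataset lands in each of these disjoint balls with probability at least $\frac12e^{-d/25}$. This is impossible for $d\ge9$. So the error is $\Omega(\eta\tau\sqrt d)$, as required.
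\end{proof}

\begin{remark}[Robust estimation is harder]\label{rem:robust}
Let $u=\mathbf 1/\sqrt d$ and $1/d\le\eta\le1$. Let $X_\pm=G\pm\xi u/\sqrt\eta$, where $G\sim\cN(0,I-(1-\eta)uu^\top)$ and $\xi\sim\text{Bernoulli}(\eta)$ are independent. Both vectors have covariance $I$ and sub-Gaussian coordinates, so the laws of $cX_\pm$ lie in $\cP_k(0)$. These laws are within $\eta$ in total variation, and their means are $2c\sqrt\eta$ apart. Thus $\eta$-contamination forces error $\Omega(\sqrt\eta)$. The $k$-th moment along $u$ is of order $\eta^{1-k/2}$, which can be as large as $d^{k/2-1}$.
\end{remark}

\begin{thebibliography}{WXDX20}\small
\bibitem[AD20]{AD20} H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS 2020.
\bibitem[AKM+24]{AKM24} S. Agarwal, G. Kamath, M. Majid, A. Mouzakis, R. Silver, and J. Ullman. Private mean estimation with person-level differential privacy. arXiv:2405.20405.
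\bibitem[ALT24]{ALT24} H. Asi, D. Liu, and K. Tian. Private stochastic convex optimization with heavy tails: near-optimality from simple reductions. NeurIPS 2024.
\bibitem[AUZ23]{AUZ23} H. Asi, J. Ullman, and L. Zakynthinou. From robustness to privacy and back. ICML 2023.
\bibitem[BBDS12]{BBDS12} J. Blocki, A. Blum, A. Datta, and O. Sheffet. The Johnson--Lindenstrauss transform itself preserves differential privacy. FOCS 2012.
\bibitem[BCSZ18]{BCSZ18} C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv preprint, 2018.
\bibitem[BD14]{BD14} R. F. Barber and J. Duchi. Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451.
\bibitem[BG99]{BG99} S. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal., 1999.
\bibitem[BGS+21]{BGS21} G. Brown, M. Gaboardi, A. Smith, J. Ullman, and L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS 2021.
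\bibitem[BS16]{BS16} M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
\bibitem[CWZ23]{CWZ23} T. T. Cai, Y. Wang, and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv preprint, 2023.
\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem[HKM22]{HKM22} S. Hopkins, G. Kamath, and M. Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. STOC 2022.
\bibitem[HKMN23]{HKMN23} S. Hopkins, G. Kamath, M. Majid, and S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.
\bibitem[KLZ22]{KLZ22} G. Kamath, X. Liu, and H. Zhang. Improved rates for differentially private stochastic convex optimization with heavy-tailed data. ICML 2022. arXiv:2106.01336.
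\bibitem[KSU20]{KSU20} G. Kamath, V. Singhal, and J. Ullman. Private mean estimation of heavy-tailed distributions. COLT 2020.
\bibitem[LB06]{LB06} G. Leung and A. Barron. Information theory and mixing least-squares regressions. IEEE Trans. Inf. Theory, 2006.
\bibitem[Low26a]{Low26a} A. Lowy. Optimal rates for pure $\eps$-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492.
\bibitem[Low26b]{Low26b} A. Lowy. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460.
\bibitem[LV06]{LV06} L. Lov\'asz and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS 2006.
\bibitem[MT07]{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem[Nar23]{Nar23} S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289.
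\bibitem[QGEM26]{QGEM26} Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070.
\bibitem[Tal96]{Tal96} M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.
\bibitem[Tro15]{Tro15} J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
\bibitem[WXDX20]{WXDX20} D. Wang, H. Xiao, S. Devadas, and J. Xu. On differentially private stochastic convex optimization with heavy-tailed data. ICML 2020.
\end{thebibliography}

\appendix

\section{Useful Inequalities}

\begin{lemma}[\cite{Tal96,BG99}]\label{lem:BG}
Let $g\sim\cN(0,I)$ and let $\Psi:\R^d\to[0,\infty)$ be continuous. Then
\[
\E\exp\Big(\inf_v\big\{\Psi(v)+\tfrac12\|g-v\|^2\big\}\Big)\le\exp\big(\E\Psi(g)\big).
\]
\end{lemma}

\begin{lemma}[Matrix Bernstein, \cite{Tro15}]\label{lem:bern}
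Let $W_i$ be independent random matrices with at most $d$ rows and columns. Suppose $\|W_i\|\le K$, and that $\sum_i\E W_iW_i^\top$ and $\sum_i\E W_i^\top W_i$ both have norm at most $V$. Then $\|\sum_i(W_i-\E W_i)\|\le C(\sqrt{VL}+KL)$ with probability at least $1-2de^{-L}$.
\end{lemma}

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:ball}}\label{app:prior}

Let $Z=\int e^{-F}$ and $Z_0=\int\exp(-z^\top D^{-1}z/(2\sigma^2))\,dz$. We first show that $Z\le2Z_0$.

Write $z=\sigma D^{1/2}g$ and $h_i=D^{-1/2}y_i$. By hypothesis, $\|h_i\|^2\le s^2:=\eps_0/(2\log(2n))$. Substituting $u=\sigma D^{-1/2}v$ in the definition of $q$ gives
\[
F(z)=\min_a\sup_v\Big\{\ip vg-\tfrac12\|v\|^2-\sum_ia_i\big(\tfrac12\ip v{h_i}^2-\eps_0\big)\Big\}.
\]
The last sum is at most $\Psi(v)=\sum_i(\frac12\ip v{h_i}^2-\eps_0)_+$. Therefore
\[
F(z)\ge\tfrac12\|g\|^2-\inf_v\big\{\Psi(v)+\tfrac12\|g-v\|^2\big\},
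\]
and Lemma~\ref{lem:BG} gives $Z\le Z_0\exp(\E\Psi(g))$ for a standard Gaussian $g$. We have $x_+\le2s^2\exp(x/(2s^2)-1)$ for all $x$, and $\E e^{G^2/4}=\sqrt2$ for $G\sim\cN(0,1)$. Hence
\[
\E\Psi(g)\le n\cdot\frac{2\sqrt2}{e}\,s^2e^{-\eps_0/(2s^2)}=\frac{\sqrt2\,s^2}{e}\le\frac12,
\]
and $Z\le2Z_0$.

Now let $a$ attain the minimum defining $F(b)$. Using the same $a$ at $b+w$ and $b-w$, together with $D(a)\succeq D$, we get
\[
\tfrac12\big(F(b+w)+F(b-w)\big)\le F(b)+\frac{w^\top D^{-1}w}{2\sigma^2}.
\]
By the symmetry of $RB$ and the AM--GM inequality,
\[
\int_{RB}e^{-F(b+w)}dw\ge e^{-F(b)}Z_0\Pr\big[\|\cN(0,\sigma^2D)\|\le R\big].
\]
The probability is at least $\frac12$ by Markov's inequality. Divide by $Z$. \qed

\subsection{Proof of Theorem~\ref{thm:sum} for Pure DP}\label{app:pure}

\emph{Privacy.} Suppose $x_i$, in shell $\ell$, is replaced. Given an admissible edit of the old dataset, add $w=1-a_i$ to $t_\ell$, add $wx_i$ to $b_\ell$, and delete the new point completely. This leaves $S'$ and all edited masses unchanged. No edited second moment increases, because by Cauchy--Schwarz
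\[
\frac{(b_\ell+wx_i)(b_\ell+wx_i)^\top}{t_\ell+w}\preceq\frac{b_\ell b_\ell^\top}{t_\ell}+wx_ix_i^\top.
\]
So we obtain an admissible edit of the new dataset, whose cost is larger by at most $2$. Thus $H_r$ changes by at most $2\beta$. By Lemma~\ref{lem:F}, each round is DP with parameter $2(\eps_0+2\beta)=\eps/T$.

\emph{Accuracy.} Assume the dataset is saturated. We first show that cheap edits can only move the sum in ways that the prior considers likely.

\begin{lemma}\label{lem:edit}
For an admissible edit of cost at most $t$, we can write $S-S'=b+e$ with $F(b)\le\beta t/2$ and $\|e\|\le2J\sqrt{\gamma\kappa}$.
\end{lemma}

\begin{proof}
The difference $S-S'$ is a signed sum of $2(J+1)$ vectors. Shell $\ell$ contributes the deleted sum $\sum_{i\in I_\ell}a_ix_i$, of mass $\sum_{i\in I_\ell}a_i$, and the inserted sum $b_\ell$, of mass $t_\ell$. We claim that each such vector $v$, of mass $m$, satisfies
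\[
vv^\top\preceq mD(a)\quad\text{if }\ell=0,\qquad vv^\top\preceq m\big(D(a)+4^\ell\gamma I\big)\quad\text{if }\ell\ge1.
\]
For inserted sums this follows from admissibility. For deleted sums, Cauchy--Schwarz gives $vv^\top\preceq m\sum_{i\in I_\ell}a_ix_ix_i^\top$. The last sum equals $D(a)-D\preceq D(a)$ if $\ell=0$. If $\ell\ge1$, it is at most $M_\ell\preceq D+4^\ell\gamma I\preceq D(a)+4^\ell\gamma I$. This proves the claim.

The masses add up to at most $t$, and $m\le4^{-\ell}\kappa$ when $\ell\ge1$. Hence for every $u$,
\[
\ip u{S-S'}\le\sqrt{2(J+1)t}\,\|D(a)^{1/2}u\|+2J\sqrt{\gamma\kappa}\,\|u\|.
\]
The right side is the support function of the sum of an ellipsoid and a ball. So $S-S'=b+e$ with $b^\top D(a)^{-1}b\le2(J+1)t$ and $\|e\|\le2J\sqrt{\gamma\kappa}$. Since $\sigma^2=1/\eps_0$, we get $F(b)\le\eps_0t+(J+1)\eps_0t=\beta t/2$.
\end{proof}

Put $\phi_j=L+n2^{-j}$. We show by induction that, except with probability $4je^{-L}$,
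\begin{equation}\label{eq:inv}
S-z_j=b+e\quad\text{for some }b,e\text{ with }F(b)\le\phi_j\text{ and }\|e\|\le r_j.
\end{equation}
For $j=0$, apply Lemma~\ref{lem:edit} to the edit that deletes everything.

Assume~\eqref{eq:inv}. For $v\in b+RB$ we have $\|z_j+v-S\|\le r_j+R$, so the empty edit gives $H_{r_j+R}(z_j+v)=0$. By Lemma~\ref{lem:ball}, this set of $v$ has prior mass at least $\frac14e^{-\phi_j}$. Therefore $H_{r_j+R}(z_{j+1})\le\phi_j+L$, except with probability $4e^{-L}$. In that case some admissible edit has cost at most $(\phi_j+L)/\beta$ and satisfies
\[
\|z_{j+1}-S'\|\le r_j+R+(\phi_j+L)/n\le r_j+R+3L.
\]
Since $(\phi_j+L)/2=\phi_{j+1}$, Lemma~\ref{lem:edit} gives~\eqref{eq:inv} for $j+1$.

At $j=T$ we have $F(b)\le2L$. So some $a$ satisfies $\|a\|_1\le2L/\eps_0$ and $b^\top D(a)^{-1}b\le4L/\eps_0$. As $\|D(a)\|\le\tr D+\|a\|_1$,
\[
\|b\|^2\le\frac{4L}{\eps_0}\Big(32\gamma d+\frac{2L}{\eps_0}\Big)=\tO(\gamma d/\eps).
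\]
Finally, $\|e\|^2\le r_T^2=\tO(\gamma d/\eps+\gamma\kappa)$. \qed

\subsection{Proof of Theorem~\ref{thm:sum} for Concentrated DP}\label{app:cdp}

\emph{Privacy.} The vector $(2^{-\ell}S_\ell)_{\ell}$ has $\ell_2$-sensitivity at most $2$, so releasing all the $\tilde S_\ell$ is $\frac{\eps^2}8$-CDP. Given these values, each $v_\ell$ is $2\eps_0$-DP by Lemma~\ref{lem:F}. The total is $\frac{\eps^2}8+2J\eps_0^2\le\frac{\eps^2}2$.

\emph{Accuracy.} With high probability, $\|\tilde S_0-S_0\|^2=\tO(d/\eps^2)$. Fix $\ell\ge1$, and write $s=s_\ell$ and $\xi=\tilde S_\ell-S_\ell$. Saturation gives
\[
S_\ell S_\ell^\top\preceq|I_\ell|M_\ell\preceq4^{-\ell}\kappa D+\gamma\kappa I.
\]
As in Lemma~\ref{lem:edit}, it follows that $S_\ell=b+e$ with $b^\top D^{-1}b\le4^{-\ell}\kappa$ and $\|e\|\le\sqrt{\gamma\kappa}$. Since $\sigma^2=\kappa/d$, we have $F(b)\le\phi:=4^{-\ell}d$ and $R=8\sqrt{\gamma\kappa}$. By Lemma~\ref{lem:ball}, the ball $A$ of radius $r=9\sqrt{\gamma\kappa}$ around $S_\ell$ has $\pi(A)\ge\frac14e^{-\phi}$.

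Write $w=v-S_\ell$. The density of $v_\ell$ with respect to $\pi$ is proportional to
\[
W(v)=\exp\Big(-\frac{\|w\|^2}{4s^2}+\frac{\ip w\xi}{2s^2}\Big),\qquad\text{and}\qquad\E_\xi W(v)=e^{-\|w\|^2/(8s^2)}.
\]
By Markov's inequality, $\int e^{\|w\|^2/(8s^2)}W\,d\pi\le e^L$, except with probability $e^{-L}$.

Let $\bar w$ be the mean of $w$ under $\pi$ conditioned on $A$. It does not depend on $\xi$, and $\|\bar w\|\le r$. So $\ip{\bar w}\xi\ge-rs\sqrt{2L}$, except with probability $e^{-L}$. Jensen's inequality then gives
\[
\int W\,d\pi\ge\pi(A)\exp\Big(-\frac{r^2}{4s^2}-\frac{r\sqrt{2L}}{2s}\Big)\ge\frac14\exp\Big(-\phi-\frac{r^2}{2s^2}-\frac L2\Big).
\]
The ratio of these two bounds controls the conditional expectation of $e^{\|v_\ell-S_\ell\|^2/(8s^2)}$ given $\xi$. By Markov's inequality again, with total failure probability at most $3e^{-L}$,
\[
\|v_\ell-S_\ell\|^2=O\big(r^2+s^2(\phi+L)\big)=O\big(\gamma\kappa+dL/\eps^2\big).
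\]
The last step uses $4^\ell\le16d$. Sum the errors over the shells. \qed

\subsection{Proof of Theorem~\ref{thm:mean}}\label{app:mean}

Put $\alpha=\sqrt{d/n}+\tau p$. Let $\eta=p$ for pure DP and $\eta=\tau^{-k}+d/n$ for CDP, so that $\eta\le2p$ in both cases. For $\cK_k(\Sigma)$, set $\lambda=0$. We first show that if $\lambda'\ge\lambda+\|\mu-\mu_0\|^2$, then with high probability Algorithm~\ref{alg:mean} satisfies
\begin{equation}\label{eq:round}
\|\hat\mu-\mu\|^2=\tO(\alpha^2+\lambda'\eta).
\end{equation}

\emph{Moments.} Let $Y=X-\mu_0$, so that $\E\|Y\|^k\le(3\sqrt d)^k$. Write $A=\E YY^\top=A_0+A_1$, where $A_0$ is the contribution of the event $\|Y\|\le\Delta$. Then
\[
\tr A\le9d,\qquad\tr A_1\le3^kd\tau^{2-k},\qquad\E M_0=\nu A_0,\qquad\E M_\ell\preceq\nu A_1\quad(\ell\ge1).
\]
For $\cP_k(\lambda)$ we also have $\E|Y_j|^k\le3^k$ and $A-\diag A\preceq\lambda'I$. In that case $A_{jj}\le9$, and H\"older's inequality gives
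\[
(A_1)_{jj}\le9\Pr[\|Y\|>\Delta]^{1-2/k}\le3^k\tau^{2-k}.
\]

\emph{Concentration.} Let $G=\E M_\ell+(4^\ell\gamma/\zeta)I$. The summands of $G^{-1/2}M_\ell G^{-1/2}$ are positive semidefinite with norm at most $\zeta/\gamma$, and their expectations sum to at most $I$. Apply Lemma~\ref{lem:bern} with $K=V=\zeta/\gamma$. Since $\gamma\ge CL/\zeta$, the deviation is at most $\zeta$. So with high probability, for all $0\le\ell\le J$,
\begin{equation}\label{eq:rel}
\pm(M_\ell-\E M_\ell)\preceq\zeta\,\E M_\ell+4^\ell\gamma I.
\end{equation}
For $\ell\ge1$, Markov's inequality gives $\E|I_\ell|\le6^kn\tau^{-k}4^{-\ell}$. By a Chernoff bound and $4^\ell\le16d$, with high probability $|I_\ell|\le4^{-\ell}\kappa$ for all $\ell\ge1$. Also with high probability, every Laplace variable has magnitude at most $\gamma$.

\emph{Saturation.} On these events we claim that
\begin{equation}\label{eq:N}
\nu A\preceq N+5\gamma I,\qquad\tr N\le\nu\tr A+4\gamma d.
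\end{equation}
For $\cK_k(\Sigma)$ this follows from $0\preceq\nu A-N\preceq\nu\lambda'I\preceq\gamma I$. For $\cP_k(\lambda)$, we have $|N_{jj}-\nu A_{jj}|\le4\gamma$. Indeed, the noise contributes at most $\gamma$, sampling contributes at most $9\zeta\nu+\gamma\le2\gamma$ by~\eqref{eq:rel}, and $\nu(A_1)_{jj}\le\gamma$. Together with $\nu(A-\diag A)\preceq\gamma I$, this gives~\eqref{eq:N}.

By~\eqref{eq:rel} and~\eqref{eq:N},
\[
D=\Lambda-M_0\succeq(1+\zeta)\nu A_1+\gamma I.
\]
Hence $D\succeq\gamma I$, and~\eqref{eq:rel} gives $M_\ell\preceq D+4^\ell\gamma I$ for $\ell\ge1$. Moreover,
\[
\tr\Lambda\le(1+\zeta)\nu\tr A+20\gamma d,\qquad\tr M_0\ge(1-\zeta)\nu\tr A_0-\gamma d.
\]
So $\tr D\le\nu\tr A_1+2\zeta\nu\tr A+21\gamma d\le24\gamma d$, and the dataset is saturated.

\emph{Error of one round.} The vector $\Delta S/n$ is an average of $n$ copies of $Y\mathbf 1\{\|Y\|\le2^J\Delta\}$. Its bias as an estimate of $\mu-\mu_0$ is at most
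\[
(3\sqrt d)^k/(\tau d)^{k-1}\le3^k\tau^{1-k}\le3^k\tau p.
\]
By Lemma~\ref{lem:bern}, with high probability it is within $O(\sqrt{dL/n}+\tau dL/n)=\tO(\alpha)$ of its expectation. Next,
\[
\Big(\frac\Delta n\Big)^2=\frac1{\nu n},\qquad\frac\gamma\nu=\tO(\tau\alpha+\lambda'),\qquad\frac\kappa n=\tO(\tau^{-k}+d/n),\qquad\frac{d}{\eps^2\nu n}=\tau^2p^2.
\]
For either notion of privacy, Theorem~\ref{thm:sum} therefore gives
\[
\|\Delta(\hat S-S)/n\|^2=\tO\big(\tau^2p^2+(\tau\alpha+\lambda')\eta\big)=\tO(\alpha^2+\lambda'\eta),
\]
using $\tau\eta\le2\alpha$. Projection onto $B$ does not increase the error, so~\eqref{eq:round} follows.

\emph{Two rounds.} If $p>\frac14$, output $0$. Otherwise split the sample in half, which affects the bounds only by constant factors. Run Algorithm~\ref{alg:mean} on the first half with $\mu_0=0$ and $\lambda'=\lambda+1$. By~\eqref{eq:round}, with high probability its squared error is at most a public number $E=\tO(\alpha^2+\lambda\eta+\eta)$.

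Run it on the second half, centered at the first output, with $\lambda'=\lambda+E$. Since $\eta\le2$ and $\eta^2\le4\alpha^2$, the squared error is now $\tO(\alpha^2+\lambda\eta)$ with high probability. The output lies in $B$, so failures add $O(n^{-2})$ to the mean squared error. Each record is used in only one round, so privacy is preserved. \qed

\subsection{Running Time}\label{app:time}

The map $(t,b)\mapsto bb^\top/t$ is convex in the semidefinite order. So the admissible edits form a convex set, $H_r$ is convex, and every density we sample is log-concave. By Lemma~\ref{lem:F} and the edit that deletes everything, its potential lies between two explicit quadratics.

By Schur complements, $F(z)$ and $H_r(z)$ are values of semidefinite programs of polynomial size. Their variables can be bounded explicitly. Since $\Lambda\succeq I$ and $\kappa\ge1$, deleting almost everything gives strictly feasible points with inverse polynomial margin. The ellipsoid method therefore evaluates both functions to exponential precision. Log-concave sampling~\cite{LV06} then simulates the whole estimator, on every input, to within total variation $\delta_0$ in time polynomial in the input size and $\log(1/\delta_0)$.

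A standard step removes the effect of $\delta_0$ on privacy. Round the output to a grid in $[-1,1]^d$ of spacing $1/n$, which has $K=(2n+1)^d$ points. With probability $n^{-2}$, replace it by a uniform grid point. This adds $O(d/n^2)$ to the mean squared error, and gives every grid point probability at least $1/(n^2K)$. For $\delta_0=\eps^2/(10n^2K)$, each output probability of the simulation is within a factor $1\pm\eps^2/10$ of the ideal one. So the simulation is $O(\eps)$-DP or $O(\eps^2)$-CDP, respectively; for R\'enyi orders below $2$, use monotonicity in the order. Rescaling $\eps$ by a constant completes the argument.

\subsection{Proof of Lemma~\ref{lem:score}}\label{app:score}

In this proof $\pi$ is the usual constant. Let $\hat\theta$ be the projection of $\hat\mu/(\eta\tau)$ onto the parameter cube, and put $a=t/\sqrt d$. Draw $\theta$ from the density $\omega(\theta)=\prod_ja^{-1}\cos^2(\pi\theta_j/(2a))$. This density vanishes on the boundary and satisfies $\E\|\nabla\log\omega\|^2=\pi^2d^2/t^2$. Suppose, for a contradiction, that $\E\|\hat\theta-\theta\|^2\le(t/7)^2$.

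Let $\psi_i$ be the gradient in $\theta$ of the log-likelihood of the $i$-th sample. It vanishes when that sample is $0$. Given $\theta$, it has mean zero and covariance at most $3\eta I$. Put $Z_i=\ip{\hat\theta-\theta}{\psi_i}$. Differentiating under the integral and integrating by parts,
\[
\sum_i\E Z_i=\E\big[\operatorname{div}_\theta\E[\hat\theta\mid\theta]\big]=d-\E\ip{\hat\theta-\theta}{\nabla\log\omega}\ge d-\frac{\pi d}7\ge\frac d2.
\]

Let $\hat\theta'$ be computed with the $i$-th sample replaced by $0$, and put $Z_i'=\ip{\hat\theta'-\theta}{\psi_i}$. Given $\theta$, the two factors are independent, and the cube has diameter $2t$. So $\E Z_i'=0$ and $\E Z_i'^2\le12\eta t^2$. Write $\E_0$ for expectation given $\theta$ and the sample. Privacy implies
\[
\E_0[Z_i-Z_i']\le2\eps\,(\E_0Z_i'^2)^{1/2}+\frac{4\eps t}{\sqrt d}\|\psi_i\|.
\]
Under CDP this follows from Cauchy--Schwarz, since the $\chi^2$-divergence between the two outputs is at most $e^{\eps^2}-1$. Under $(\eps,\eps/\sqrt d)$-DP it follows by integrating the tails of the positive and negative parts, which are bounded by $2t\|\psi_i\|$.

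The right side vanishes unless the $i$-th sample is nonzero, an event of probability $\eta$. By Cauchy--Schwarz,
\[
\E Z_i\le\sqrt\eta\,\Big(2\eps\sqrt{12\eta t^2}+\frac{4\eps t}{\sqrt d}\sqrt{3\eta d}\Big)\le14\,\eps\eta t.
\]
Thus $d/2\le14n\eps\eta t$, that is, $\eta\ge p/(28t)$. This contradicts the hypothesis. \qed

\end{document}
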